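# The global oracle property of additive nonlinear quantile regression in ultra-high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sherwood and Maidman (2022) proved that the oracle estimator of a sparse additive quantile model is a local minimizer of a B-spline objective function with a nonconvex group penalty. We determine when it is the global minimizer. Suppose there are $p$ covariates, $q$ active covariates and $k$ knots, with $qk\log n=O(\sqrt n)$, and let $\bar\epsilon$ be the average absolute error. The oracle estimator is the unique minimizer over the whole parameter space when the squared tuning parameter exceeds a multiple of $\bar\epsilon(k+\log p)/n$ and stays below an explicit measure of the signal. A converse shows that this threshold is exact up to constants for a fixed integrable error distribution or when $\log p=O(k)$, and up to a factor $\log n$ in general. For errors with polynomial tails we obtain the exact tail index below which no tuning parameter makes the oracle estimator globally optimal. The number of active covariates may grow polynomially in $n$, in place of $o(\log n)$, and the components need smoothness $r>1/2$, in place of $r>3$.

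**Keywords:** Quantile regression; additive model; oracle property; global minimizer; heavy tails.

## 1. Introduction

Let $(y_i,\mathbf z_i)$, $i=1,\dots,n$, be independent copies of $(y,\mathbf z)\in\mathbb R\times[0,1]^p$. For a fixed $\tau\in(0,1)$ suppose that

$$
y=g_0(\mathbf z)+\epsilon,\qquad g_0(\mathbf z)=g_{00}+\sum_{j=1}^{q}g_{0j}(z_j),\qquad \Pr(\epsilon\le0\mid\mathbf z)=\tau. \tag{1}
$$

The active set $A=\{1,\dots,q\}$ and the inactive set $N=\{q+1,\dots,p\}$ are unknown, and both may grow with $n$. Sherwood and Maidman (2022), hereafter SM, fit (1) with B-splines, the check loss, and a group version of the SCAD (Fan and Li, 2001) or MCP (Zhang, 2010) penalty. Their main result, Theorem 6, says that the spline fit which uses only $A$ is, with probability tending to one, a local minimizer of the penalized objective. They point out that this leaves its global optimality unsettled.

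For penalized least squares, global optimality of the oracle estimator was studied by Kim and Kwon (2012) and Zhang and Zhang (2012). The results we know for quantile regression are of other kinds. Wang et al. (2012), Sherwood and Wang (2016) and Zhao and Lian (2016) establish oracle properties of a local minimizer, and Wang and He (2024) bound the error of local minimizers. Fan et al. (2014) show that local linear approximation returns the oracle estimator in a linear model. Tan et al. (2022) weaken the signal requirement by smoothing the loss, and Jacobson et al. (2026) obtain an oracle property that is uniform over quantile levels. For additive quantile models, Kato (2011) and Lv et al. (2018) give estimation bounds, and Honda et al. (2019) give selection consistency, all for convex penalties. Information criteria and $\ell_0$ penalties are treated by Lee et al. (2014), Chen and Lee (2023), Lv and Wang (2026) and Honda (2023), the last of whom covers additive models with a diverging active set. We know of no earlier necessary and sufficient conditions for the oracle estimator to minimize an unconstrained SCAD or MCP quantile objective.

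This paper gives such conditions for the objective function of SM. The local property needs no moments of the error. The global property is different, because the penalty is bounded and a large model can absorb large errors at a limited price. Theorem 3 shows that, for a suitable range of tuning parameters, models with at least a multiple of $n/(k+\log p)$ groups are the only possible competitors, and it says when they lose. Theorem 4 constructs competitors that win when the tuning parameter is too small or too large. Corollary 5 gives the resulting critical tail index. We also extend the local theorem of SM to polynomial $q$ and to smoothness $r>1/2$.

There are two main difficulties. First, the loss must be controlled on an unbounded set where it grows only linearly, for models whose dimension is comparable to $n$. For this we use an inequality for sums of independent variables in the spirit of Johnson and Schechtman (1989). Second, the subgradient at the oracle estimator must be bounded without losing a factor $\sqrt q$. For this we derive an exact exponential identity for the residual signs, starting from the description of regression quantiles by basic solutions in Koenker and Bassett (1978).

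Section 2 studies the oracle estimator and Section 3 contains the main results. Section 4 treats computation and Section 5 concludes. All proofs are in the Appendix.

## 2. Oracle Model

For each covariate we use splines of fixed degree $m\ge1$ with $k$ simple interior knots. As in SM, $\boldsymbol\pi_j(z_j)\in\mathbb R^{k+m}$ is the vector of normalized B-splines with the first one omitted. A coefficient vector $\boldsymbol\gamma=(\gamma_0,\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_p)$ defines the function $g_{\boldsymbol\gamma}(\mathbf z)=\gamma_0+\sum_j\boldsymbol\pi_j(z_j)^\top\boldsymbol\gamma_j$. Let $\mathcal V$ be the space of these functions. Let $\mathcal V_A$ be the subspace that uses only active covariates, which has dimension $d=q(k+m)+1$.

The norm $\|\cdot\|$ is the $L_2$ norm for Lebesgue measure on $[0,1]^p$. We write each additive function as $h=h_0+\sum_{j\ge1}h_j(z_j)$, with $h_0$ constant and $\int h_j=0$ for $j\ge1$. This convention also applies to (1). Then $\|h\|^2=\sum_{j\ge0}\|h_j\|^2$. Let $\mathcal S_j$ be the space of $j$th components of elements of $\mathcal V$, and put

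$$
h_B=\sum_{j\in B}h_j,\qquad |h|_N=\sum_{j\in N}\|h_j\|.
$$

Let $P_n$ denote the sample average and let $\rho_\tau(x)=x\{\tau-I(x<0)\}$. The oracle estimator is

$$
\hat g\in\operatorname*{argmin}_{g\in\mathcal V_A}L(g),\qquad L(g)=P_n\rho_\tau\{y-g(\mathbf z)\}.
$$

Its coefficient vector, with zeros in the inactive groups, is $\hat{\boldsymbol\gamma}$, and its residuals are $e_i=y_i-\hat g(\mathbf z_i)$. By optimality there are subgradients $\hat\psi_i\in\partial\rho_\tau(e_i)$ such that

$$
P_n(\hat\psi h)=0\quad\text{for all }h\in\mathcal V_A. \tag{2}
$$

These are the centered regression rank scores of Gutenbrunner and Jurečková (1992).

All constants in the following conditions are independent of $n$.

**Condition 1** (Errors). The conditional density $f(\cdot\mid\mathbf z)$ of $\epsilon$ is bounded and Lipschitz, and $f(0\mid\mathbf z)$ is bounded away from zero, uniformly in $\mathbf z$.

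**Condition 2** (Covariates). The density of $\mathbf z$ on $[0,1]^p$ lies between constants $c_1>0$ and $c_2<\infty$.

**Condition 3** (Components). The functions $g_{0j}$, $j\in A$, lie in a fixed ball of the Hölder space of order $r$, where $1/2<r\le m+1$.

**Condition 4** (Splines). The ratio of the longest to the shortest knot interval is bounded, and $k\ge c_3(qn)^{1/(2r+1)}$ for some $c_3>0$.

**Condition 5** (Model size). $qk^2+(q+k)\log p=o(n)$.

Conditions 1 and 2 are those of SM, for identically distributed observations. SM also assume $r>3$, $q=o(\log n)$ and $k\asymp(qn)^{1/(2r+1)}$. With that choice of $k$, the requirement $qk^2=o(n)$ becomes

$$
q=o\big(n^{(2r-1)/(2r+3)}\big).
$$

The logarithmic restriction in SM comes from an eigenvalue bound that decays exponentially in $q$. Under Condition 2 that bound can be avoided, because the centered components are orthogonal for Lebesgue measure.

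Three rates appear throughout:

$$
\nu=\sqrt{\frac{k+\log p}{n}},\qquad \xi=\sqrt{\frac kn}+\frac{qk^{3/2}\log n}{n},\qquad \lambda_*=\nu+\xi .
$$

If $qk\log n=O(\sqrt n)$, then $\xi\asymp\sqrt{k/n}$ and $\lambda_*\asymp\nu$. For $k\asymp(qn)^{1/(2r+1)}$ this covers $q\le n^\theta$ for every $\theta<(2r-1)/(4r+4)$.

**Theorem 1.** *Under Conditions 1–5 there is a constant $C$ such that, with probability tending to one, $\hat g$ is unique and*

*(a) $\|\hat g-g_0\|^2+P_n(\hat g-g_0)^2\le Cqk/n$;*

*(b) $\max_{j\in A}\|\hat g_j-g_{0j}\|\le C\xi$;*

*(c) $|P_n(\hat\psi h)|\le C\lambda_*|h|_N$ for all $h\in\mathcal V$.*

Part (a) extends the rate in Theorem 5 of SM to polynomial $q$. Parts (b) and (c) are the componentwise bounds needed for selection.

## 3. Variable Selection

The objective function of SM is

$$
Q(\boldsymbol\gamma)=L(g_{\boldsymbol\gamma})+\sum_{j=1}^p p_\lambda(\|\boldsymbol\gamma_j\|_1).
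$$

**Condition 6** (Shape of the penalty). The function $p_\lambda$ is concave and nondecreasing, with $p_\lambda(0)=0$ and right derivative $\lambda$ at zero. It is constant on $[a\lambda,\infty)$ for a fixed $a\ge1$.

**Condition 7** (Height of the penalty). $p_\lambda(\lambda)\ge a_0\lambda^2$ for a fixed $a_0>0$.

SCAD and MCP satisfy both conditions with $a_0=1/2$. By concavity, the two conditions imply

$$
a_0\lambda\min(x,\lambda)\le p_\lambda(x)\le a\lambda^2\qquad(x\ge0). \tag{3}
$$

We begin with the local property. Fix a spline $g^*\in\mathcal V_A$ with constant term $g_{00}$ and $\max_{j\in A}\|g_j^*-g_{0j}\|_\infty\le Ck^{-r}$ (Schumaker, 1981). Let $\boldsymbol\gamma^*$ be its coefficient vector.

**Theorem 2.** *Assume Conditions 1–6, and let $K$ be a sufficiently large constant. With probability tending to one, $\hat{\boldsymbol\gamma}$ is a strict local minimizer of $Q$ for every $\lambda\ge K\lambda_*/\sqrt k$ such that*

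$$
\min_{j\in A}\|g_{0j}\|\ge K(\xi+\lambda/\sqrt k)\qquad\text{or}\qquad\min_{j\in A}\|\boldsymbol\gamma^*_j\|_1\ge a\lambda+Kk^{3/2}\xi .
$$

This contains Theorem 6 of SM for identically distributed data. Their assumptions include $\lambda\to0$, $k\log p=o(n\lambda^2)$, $k^2n^{-1/2}\log n=o(\lambda)$ and $\lambda=o(\min_j\|\boldsymbol\gamma_j^*\|_1)$. Together with $q=o(\log n)$ and $r>3$, these give Condition 5, $\lambda_*=o(\lambda)$ and $k^{3/2}\xi=o(\lambda)$.

The global property depends on two further quantities. With $\omega(x)=\min(x^2,|x|)$ and $g_{0B}=\sum_{j\in B}g_{0j}$, define

$$
\bar\epsilon=\frac1n\sum_{i=1}^n|\epsilon_i|,\qquad \mu^2=\min_{\emptyset\ne B\subset A}\frac{\omega(\|g_{0B}\|)}{|B|}.
$$

The quantity $\mu^2$ measures the least increase in risk per deleted active covariate. It is at least $\min(g_{\min}^2,g_{\min}/\sqrt q)$, where $g_{\min}=\min_{j\in A}\|g_{0j}\|$, and at most $g_{\min}^2$.

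**Theorem 3.** *Assume Conditions 1–7, and let $K$ be a sufficiently large constant. With probability tending to one, the following hold simultaneously for all $\lambda\in[K\lambda_*,\ \mu/K]$.*

*(a) $\hat{\boldsymbol\gamma}$ is the unique minimizer of $Q$ among all vectors with at most $n/\{K(k+\log p)\}$ nonzero groups.*

*(b) If also $\lambda^2\ge K\bar\epsilon\,(k+\log p)/n$, then $\hat{\boldsymbol\gamma}$ is the unique global minimizer of $Q$.*

Neither part assumes a moment of $\epsilon$ or a bound on the coefficients. Since the statement is simultaneous in $\lambda$, it also covers a data-dependent choice in the stated range. For a fixed integrable error distribution and $qk\log n=O(\sqrt n)$, one may take $\lambda\asymp\nu$, and the signal requirement reduces to

$$
\min_{j\in A}\|g_{0j}\|\ge C\sqrt{(k+\log p)/n}.
$$

The next theorem is a converse. It holds for every distribution that satisfies the conditions. Put $\ell=1+\log(\max_i|\epsilon_i|/\bar\epsilon)$, so that $1\le\ell\le1+\log n$.

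**Theorem 4.** *Assume Conditions 1–7, $p\ge n$ and $qk\log n=O(\sqrt n)$. There are constants $c,C>0$ such that, with probability tending to one, every $\lambda>0$ for which $\hat{\boldsymbol\gamma}$ is a global minimizer of $Q$ satisfies*

$$
c\,\frac{\log p+\bar\epsilon\,(k+\ell^{-1}\log p)}{n}\ \le\ \lambda^2\ \le\ C\Big(\mu^2+\frac kn\Big).
$$

Let $\Lambda$ be the set of values of $\lambda^2$ for which $\hat{\boldsymbol\gamma}$ is a global minimizer. By Condition 1, $\bar\epsilon$ is bounded away from zero with probability tending to one. In the setting of Theorem 4, the two theorems therefore give

$$
\big[C\bar\epsilon\nu^2,\ c\mu^2\big]\ \subset\ \Lambda\ \subset\ \big[c\bar\epsilon\nu^2/\ell,\ C(\mu^2+k/n)\big] \tag{4}
$$

with probability tending to one. The factor $\ell$ can be deleted if $\log p=O(k)$ or if $\bar\epsilon$ stays bounded. In those cases both ends of $\Lambda$ are determined up to constants whenever the first interval is nonempty. For Cauchy errors and $\log p=O(k)$, for example, the lower end has order $k\log n/n$. Heavier tails can make $\Lambda$ empty.

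**Corollary 5.** *Assume Conditions 1–7. Let $q$ and the nonzero functions $g_{01},\dots,g_{0q}$ be fixed. Let $k\asymp n^{1/(2r+1)}$, $p\ge n$ and $\log\log p/\log n\to\beta<2r/(2r+1)$. Suppose $\epsilon$ has a fixed distribution with $\Pr(|\epsilon|>x)\asymp x^{-\alpha}$ as $x\to\infty$, and set*

$$
\alpha^*=\frac{1}{2-\max\{\beta,\ 1/(2r+1)\}} .
$$

*If $\alpha>\alpha^*$, then with probability tending to one $\hat{\boldsymbol\gamma}$ is the unique global minimizer of $Q$ for some $\lambda$. If $\alpha<\alpha^*$, then with probability tending to one it is a global minimizer for no $\lambda>0$.*

For polynomial $p$ the critical index is $(2r+1)/(4r+1)$. Student errors with any $\alpha>0$ degrees of freedom satisfy Condition 1 after centering at their $\tau$th quantile. Hence the assumptions of SM alone do not imply global optimality. By Theorem 3(a), a cap on the number of groups removes the obstruction for every tail.

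## 4. Algorithm

The minimizer in Theorem 3 can be found by convex programming. We use the group form of the multi-stage relaxation of Zhang (2013), a scheme that Tan et al. (2022) analyzed for the smoothed check loss in linear models. Start from $S_0=\emptyset$, and for $t\ge1$ compute

$$
g^{(t)}\in\operatorname*{argmin}_{g\in\mathcal V}\Big\{L(g)+\kappa\sum_{j\ge1,\ j\notin S_{t-1}}\|g_j\|\Big\},\qquad S_t=\{j\ge1:\|g^{(t)}_j\|>K\kappa\}.
$$

Each step is a second-order cone program.

**Theorem 6.** *Assume Conditions 1–5, and let $K$ be a sufficiently large constant. Suppose that $\kappa\ge K\lambda_*$, $qk\kappa^2\to0$ and $g_{\min}\ge3K\kappa$. With probability tending to one, $g^{(t)}=\hat g$ for all $t\ge\lfloor\log_2q\rfloor+2$.*

When Theorem 3(b) also applies, these $O(\log q)$ programs return the exact global minimizer of $Q$.

## 5. Conclusions

The oracle estimator is the unique global minimizer of the penalized additive quantile objective over an explicit range of tuning parameters. The lower end of the range grows with the average absolute error, and for sufficiently heavy tails the range is empty.

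Several questions remain. The bounds on the lower end of $\Lambda$ can differ by a factor of up to $\log n$ when both $\bar\epsilon$ and $(\log p)/k$ diverge. The second term of $\xi$ may not be optimal. Condition 2, which we keep from SM, is a strong restriction on dependence when $p$ is large. Finally, Theorem 4 concerns the objective $Q$ and is not a minimax bound over all selectors. In mean regression, other procedures can select weaker components (Wahl, 2014).

## 6. Appendix

Throughout, $n$ is large and "whp" means with probability tending to one. Constants $c,C>0$ may change between occurrences, but never depend on $K$ or $\lambda$. The operator $P$ integrates over a new observation, and $\sigma_i$ are independent random signs. Besides the inequalities of Hoeffding and Bernstein, we use three standard results.

- **(T1)** If $\varphi(y,\mathbf z,x)$ is 1-Lipschitz in $x$ and vanishes at $x=0$, and $G\ge0$ is convex and nondecreasing, then $EG(\sup_h|(P_n-P)\varphi(\cdot,h)|)\le EG(4\sup_h|P_n\sigma h|)$. This is symmetrization followed by contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).
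- **(T2)** Let $Z=\sup_\varphi|(P_n-P)\varphi|$ over a separable class with $|\varphi|\le T$ and $P\varphi^2\le v$. Then $Z\le2EZ+C(\sqrt{vx/n}+Tx/n)$ with probability at least $1-e^{-x}$ (Bousquet, 2002).
- **(T3)** For a class of sets of VC dimension $O(d)$, whp every set $S$ in the class satisfies $P_nS\le2PS+Cd\log n/n$ (Boucheron et al., 2005, Theorem 5.1).

Conditions 4 and 5 give $\log n=o(k)$, $kd=o(n)$, $k\nu^2\to0$ and $q\nu^2\to0$. Let $g=g_{\boldsymbol\gamma}$. Standard properties of B-splines (Schumaker, 1981) give

$$
\|g_j\|_\infty\le C\sqrt k\|g_j\|,\qquad \|g_j\|_\infty\le2\|\boldsymbol\gamma_j\|_1,\qquad c\sqrt k\|g_j\|\le\|\boldsymbol\gamma_j\|_1\le Ck^{3/2}\|g_j\|. \tag{5}
$$

In particular $\|g_j\|\le\|\boldsymbol\gamma_j\|_1$.

Let $u=g^*-g_0$. Under Lebesgue measure, $u$ is a sum of $q$ independent centered terms bounded by $Ck^{-r}$, and $qk^{-2r}\le Ck/n$. Hence $Pu^4\le C(k/n)^2$. Using Chebyshev's inequality for the last bound, we get

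$$
\|u\|^2\le Ck/n,\qquad\|u\|_\infty\le C\sqrt{qk/n}\to0,\qquad P_nu^2\le Ck/n\ \text{ whp}. \tag{6}
$$

Finally, define

$$
W(h)=\int\omega(h),\qquad \|h\|_\nu=\sqrt{k/n}\sum_{j=0}^q\|h_j\|+\nu|h|_N,
$$

$$
D(h)=L(\hat g+h)-L(\hat g)+P_n(\hat\psi h).
$$

By convexity, $D(h)\ge0$.

### 6.1 Proof of Theorem 1

We need four lemmas.

**Lemma 7.** *For $h\in\mathcal V$, $W=W(h)$ and any $S\subset N$,*

$$
\sum_{j=0}^p\frac{\|h_j\|^2}{1+W+\|h_j\|_\infty}\le CW,\qquad\qquad\|h\|^2\le C(W+kW^2), \tag{7}
$$

$$
\|h\|_\nu\le C\big(\sqrt{d/n}+\nu\sqrt{|S|}\big)(\sqrt W+W)+C\nu\sqrt k\,W+\nu\sum_{j\in N\setminus S}\|h_j\|. \tag{8}
$$

**Proof.** Work under Lebesgue measure, where the components are independent. Put $T=1+2W$. Let $\chi$ and $\chi_j$ be the characteristic functions of $h/T$ and $h_j/T$. For $0\le t\le1$ we have $1-\cos(tx)\le\omega(x)$, so

$$
1-\operatorname{Re}\chi(t)\le E\omega(h/T)\le W/T\le1/2.
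$$

Therefore

$$
\sum_{j\ge1}\{1-|\chi_j(t)|^2\}\le-2\log|\chi(t)|\le4\{1-\operatorname{Re}\chi(t)\}.
$$

Divide by $t^2$ and integrate over $[0,1]$, using $\int_0^1\{1-\cos(tx)\}t^{-2}dt\asymp\omega(x)$. With $h_j'$ an independent copy of $h_j$, this gives

$$
\sum_{j\ge1}E\omega\{(h_j-h_j')/T\}\le CW/T.
$$

The function $\omega$ is within a factor two of a convex Huber function. Jensen's inequality thus yields $E\omega(h_j/T)\le2E\omega\{(h_j-h'_j)/T\}$ and $\omega(h_0/T)\le2E\omega(h/T)$. Since $T\omega(x/T)=x^2/\max(T,|x|)$, the first part of (7) follows.

Let $W_j$ be the $j$th summand in (7). By (5), $\|h_j\|^2\le W_j(1+W+C\sqrt k\|h_j\|)$, and so

$$
\|h_j\|\le\sqrt{(1+W)W_j}+C\sqrt k\,W_j.
$$

Summing squares gives the second part of (7). Summing over $\{0,\dots,q\}$ and over $S$, with the Cauchy–Schwarz inequality, gives (8). ∎

**Lemma 8.** *Fix $w\in\mathcal V$ with $\|w\|\le1$, a function $\varphi(\mathbf z)$ bounded by a constant, and $1\le t\le n/k$. Then $Pw^4\le Ck$. Moreover, with probability at least $1-Ce^{-t}$,*

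*(a) $|(P_n-P)(\varphi vv')|\le C\sqrt{k(d+t)/n}\,\|v\|\|v'\|$ for all $v,v'\in\mathcal V_A+\mathbb Rw$;*

*(b) $P_n\{w^2I(w^2>Ck\log n)\}\le Ckt/n$.*

**Proof.** Under Lebesgue measure, $X=(w-w_0)/\sqrt k$ is a sum of independent centered terms. They are bounded by $C\|w_j\|$ and have total variance at most $1/k$. Hoeffding's lemma gives $\log Ee^{xX}\le Cx^2$, and Taylor expansion gives $\log Ee^{xX}\le x^2e^{C|x|}/k$. Since $e^s-1\le se^s$,

$$
Ee^{xX}-1\le k^{-1}x^2e^{C|x|+Cx^2}.
$$

Average over a centered normal $x$ with small variance to get $Ee^{cX^2}-1\le C/k$. Now $w^2\le2+2kX^2$ and Condition 2 give

$$
Pe^{cw^2/k}-1\le C/k. \tag{9}
$$

Thus $Pw^{2l}\le l!\,C^lk^{l-1}$ for $l\ge1$, and the same holds for every unit vector $v\in\mathcal V$.

Bernstein's inequality bounds $|(P_n-P)(\varphi v^2)|$ by $C(\sqrt{kx/n}+kx/n)$ with probability at least $1-2e^{-x}$. Take $x=C(d+t)$ and a $1/4$-net of the unit sphere of $\mathcal V_A+\mathbb Rw$ with at most $9^{d+1}$ points. This proves (a).

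For (b), (9) implies $P\exp\{(c/2k)w^2I(w^2>Ck\log n)\}\le1+1/n$ when $C$ is large. Apply Markov's inequality to the product over the sample. ∎

**Lemma 9.** *Whp, for all $h\in\mathcal V$,*

$$
L(g^*+h)-L(g^*)\ge cW(h)-C\|h\|_\nu-Ck/n.
$$

**Proof.** Put $\varrho_h=\rho_\tau(y-g^*-h)-\rho_\tau(y-g^*)$. By Condition 1,

$$
E\{\rho_\tau(\epsilon-x)-\rho_\tau(\epsilon)\mid\mathbf z\}=\int_0^x\{\Pr(\epsilon\le s\mid\mathbf z)-\tau\}\,ds\asymp\omega(x).
$$

Since $\omega(h)\le4\omega(h+u)+4\omega(u)$, (6) gives $P\varrho_h\ge cW(h)-Ck/n$.

Let $M=\sup\{|P_n\sigma h|:h\in\mathcal V,\ \|h\|_\nu\le1\}$. For a unit vector $v\in\mathcal S_j$ and $t\le n/k$, Bernstein's inequality and (5) give $|P_n\sigma v|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Use $1/2$-nets of size at most $5^{k+m}$, with $t=Ck$ for $j\le q$ and $t=C(k+\log p)$ for $j>q$. This shows that $\Pr(M>C')\le n^{-2}$ for a constant $C'$. Also $M\le C\sqrt n$ always, so $E(M-C')_+\le C/n$.

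Apply (T1) with $G(x)=\{x/(4R)-C'\}_+$. For each $R>0$,

$$
\Pr\Big\{\sup_{\|h\|_\nu\le R}|(P_n-P)\varrho_h|>4(C'+1)R\Big\}\le C/n.
$$

A union bound over dyadic $R\in[1/n,1]$ proves the lemma for $\|h\|_\nu\le1$.

If $\|h\|_\nu>1$, put $\theta=1/\|h\|_\nu$. Convexity and $\omega(\theta x)\ge\theta\omega(x)-1$ give

$$
P_n\varrho_h\ge\theta^{-1}P_n\varrho_{\theta h}\ge\theta^{-1}\{cW(\theta h)-C\}\ge cW(h)-C\|h\|_\nu .\qquad∎
$$

Let $\mathcal E$ be the event that the $n\times d$ design matrix of $\mathcal V_A$ has rank $d$ and that each knot interval of each active covariate contains more than $d$ observations. Let $G_i$ be the distribution function of $y_i$ given $\mathbf z_i$.

**Lemma 10.** *Almost surely on $\mathcal E$, the estimator $\hat g$ is unique and $H=\{i:e_i=0\}$ has $d$ elements. Put $F_i=G_i\{\hat g(\mathbf z_i)\}$, and define*

$$
\zeta_i=I(e_i<0)-F_i\quad(i\notin H),\qquad\zeta_i=1-2F_i\quad(i\in H).
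$$

*For almost every design in $\mathcal E$ and all $\boldsymbol\theta\in\mathbb R^n$,*

$$
E\{\exp(\boldsymbol\theta^\top\boldsymbol\zeta)\mid\mathbf z_1,\dots,\mathbf z_n\}\le\exp(\|\boldsymbol\theta\|_2^2/4).
$$

**Proof.** A *pattern* consists of a set $H$ of $d$ linearly independent rows and labels $s_i\in\{0,1\}$ for $i\notin H$. Set $\psi_i=\tau-s_i$ for $i\notin H$. The equations $\sum_i\psi_ih(\mathbf z_i)=0$, $h\in\mathcal V_A$, then determine

$$
\psi_l=-\sum_{i\notin H}\psi_iv_l(\mathbf z_i)\qquad(l\in H),
$$

where $v_l\in\mathcal V_A$ equals one at $\mathbf z_l$ and zero at the other points indexed by $H$. Call the pattern *admissible* if $\psi_l\in[\tau-1,\tau]$ for all $l\in H$. Admissibility depends only on the design.

Almost surely on $\mathcal E$, no $\psi_l$ with $l\in H$ equals $\tau$ or $\tau-1$. To see this, condition on the points indexed by $H$. The function $v_l$ is continuous and nonconstant, so one of its components, say the $j$th, is a nonconstant polynomial on some knot interval $J$. For each $i\notin H$, the event $\{z_{ij}\in J,\ \psi_l\in\{\tau,\tau-1\}\}$ is null, as one sees by conditioning on all other coordinates. On $\mathcal E$, some $i\notin H$ has $z_{ij}\in J$.

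Fix such a design. Let $g^H\in\mathcal V_A$ interpolate the responses indexed by $H$. Say that a pattern is *realized* if $s_i=I\{y_i<g^H(\mathbf z_i)\}$ for all $i\notin H$. For Lebesgue almost every response vector, no element of $\mathcal V_A$ interpolates more than $d$ responses. The linear program defining $\hat g$ has a basic solution, whose pattern is admissible by (2). Conversely, a realized admissible pattern gives a minimizer. That minimizer is unique, because $\psi_l\in(\tau-1,\tau)$ forces every minimizer to have zero residuals on $H$. Hence exactly one admissible pattern is realized, almost surely under any absolutely continuous law of the responses.

Now let the responses be independent with the tilted distribution functions

$$
\tilde G_i=\frac{e^{\theta_i}G_i}{1-G_i+e^{\theta_i}G_i},\qquad\text{so that}\qquad\tilde G_i'=\frac{e^{\theta_i}G_i'}{(1-G_i+e^{\theta_i}G_i)^2}.
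$$

Under this law, the probability that a given pattern is realized is

$$
\int\prod_{i\in H}\tilde G_i'(y_i)\prod_{i\notin H}\tilde G_i\{g^H(\mathbf z_i)\}^{s_i}\big[1-\tilde G_i\{g^H(\mathbf z_i)\}\big]^{1-s_i}\,d\mathbf y_H .
$$

These probabilities sum to one over the admissible patterns. Express each integrand in terms of the $G_i$, and put $Z_i=1-F_i+e^{\theta_i}F_i$. Under the original law we obtain the identity

$$
E\Big[\prod_{i\notin H}\frac{e^{\theta_iI(e_i<0)}}{Z_i}\prod_{i\in H}\frac{e^{\theta_i}}{Z_i^2}\ \Big|\ \mathbf z_1,\dots,\mathbf z_n\Big]=1.
$$

By Hoeffding's lemma, $\log Z_i\le\theta_iF_i+\theta_i^2/8$. The integrand is therefore at least $\exp(\boldsymbol\theta^\top\boldsymbol\zeta-\|\boldsymbol\theta\|_2^2/4)$. ∎

**Proof of Theorem 1.** Lemma 8(a), with $w=0$ and $t=k$, shows that whp

$$
P_nv^2\asymp\|v\|^2\quad\text{uniformly over }v\in\mathcal V_A. \tag{10}
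$$

Each knot interval has expected count at least $cn/k$, and $d+\log n=o(n/k)$. A Chernoff bound and (10) show that $\mathcal E$ holds whp, which gives uniqueness.

Let $\Delta=\hat g-g^*$. Since $L(\hat g)\le L(g^*)$, Lemma 9 and (8) give

$$
W(\Delta)\le C\sqrt{dW(\Delta)/n}+o(1)W(\Delta)+Ck/n.
$$

Thus $W(\Delta)\le Cd/n$, and (7) yields $\|\Delta\|^2\le Cd/n$. With (6) and (10), this proves (a). Let $\mathcal G$ be the event on which all the preceding statements hold.

Write $f_0(\mathbf z)=f(0\mid\mathbf z)$. For $i\notin H$ we have $\hat\psi_i=\tau-F_i-\zeta_i$. For $i\in H$ the two sides differ by at most one. Condition 1 therefore gives

$$
\hat\psi_i=-\{f_0(\Delta+u)\}(\mathbf z_i)-\zeta_i+R_i,\qquad|R_i|\le I(i\in H)+C\omega\{(\Delta+u)(\mathbf z_i)\}.
$$

Both $\omega(x)$ and $\omega(x)^2$ are at most $x^2$. Hence $P_n|R|+P_nR^2\le Cd/n$ on $\mathcal G$.

Fix $w\in\mathcal V$ with $\|w\|\le1$, and fix $t\in[k,n/k]$. Apply Lemma 8 with $\varphi=1$ and $\varphi=f_0$, and apply Lemma 10. On $\mathcal G$, outside an event of probability $Ce^{-t}$, we get $P_nw^2\le C$ and

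$$
\begin{aligned}
|P_n(\zeta w)|&\le\sqrt{tP_nw^2/n},& |(P_n-P)(f_0w\Delta)|&\le C\sqrt{k(d+t)/n}\sqrt{d/n},\\
|P_n(f_0wu)|&\le C\sqrt{k/n},& |P_n(Rw)|&\le C\sqrt{k\log n}\,d/n+C\sqrt{kt/n}\sqrt{d/n}.
\end{aligned}
$$

The last bound comes from splitting at $w^2=Ck\log n$. Since $kd\le n$, these bounds combine to give

$$
|P_n(\hat\psi w)+P(f_0w\Delta)|\le C(\sqrt{t/n}+\xi). \tag{11}
$$

Let $v\in\mathcal S_j$ be a unit vector.

If $j\in A$, choose $w\in\mathcal V_A$ with $P(f_0wh)=\int vh$ for all $h\in\mathcal V_A$. Then $\|w\|\le C$, and by (2) the left side of (11) is $|\int v\Delta_j|$.

If $j\in N$, let $w$ be $v$ minus its projection on $\mathcal V_A$ for the inner product $P(f_0hh')$. Again $\|w\|\le C$, and the left side of (11) is $|P_n(\hat\psi v)|$.

Apply (11), after rescaling $w$, to $1/2$-nets of the unit spheres of the $\mathcal S_j$. Take $t=Ck$ for $j\in A$ and $t=C(k+\log p)$ for $j\in N$. A union bound gives $\max_{j\in A}\|\Delta_j\|\le C\xi$, and hence (b). Together with (2), it also gives (c). ∎

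### 6.2 Proof of Theorem 2

By Theorem 1(c), whp,

$$
L(\hat g+h)-L(\hat g)\ge D(h)-C\lambda_*|h|_N\quad\text{for all }h\in\mathcal V. \tag{12}
$$

By (5) and Theorem 1(b), either signal condition implies $\min_{j\in A}\|\hat{\boldsymbol\gamma}_j\|_1>a\lambda$. In a small neighborhood of $\hat{\boldsymbol\gamma}$, the active penalties are therefore constant, and each inactive penalty is at least $\lambda\|\boldsymbol\gamma_j\|_1/2$. With $h=g_{\boldsymbol\gamma}-\hat g$, (5) and (12) give

$$
Q(\boldsymbol\gamma)-Q(\hat{\boldsymbol\gamma})\ge D(h)+(c\lambda\sqrt k-C\lambda_*)|h|_N .
$$

This is positive if $|h|_N>0$ and $K$ is large. If $|h|_N=0$ and $h\ne0$, it is positive because $\hat g$ is unique. ∎

### 6.3 Proof of Theorem 3

The next lemma gives curvature of the loss around $\hat g$, on scales that can be much smaller than the estimation error $\sqrt{d/n}$.

**Lemma 11.** *There are constants $c_0,C_0>0$ such that whp, for all $h\in\mathcal V$ with $C_0\lambda_*\le\|h\|\le c_0/\sqrt k$,*

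$$
L(\hat g+h)-L(\hat g)\ge c\|h\|^2-C\lambda_*|h|_N .
$$

**Proof.** By (12) and $D\ge0$, it is enough to prove $D(h)\ge c\|h\|^2$ when $\nu|h|_N\le\eta\|h\|^2$, for some constant $\eta>0$. Fix a dyadic $\delta\in[C_0\lambda_*,2c_0/\sqrt k]$, and consider $h$ with $\delta/2\le\|h\|\le\delta$ and $\nu|h|_N\le\eta\delta^2$.

Let $T=K_0\sqrt k\,\delta$, and let $[x]_T$ be $x$ clipped to $[-T,T]$. Define $\phi(e,x)$ as the distance from $e$ to the complement of the open interval with endpoints $0$ and $[x]_T$. This function is bounded by $T$, is 1-Lipschitz in each argument, and satisfies $\int\phi(e,x)\,de=[x]_T^2/4$. If $e$ lies strictly between $0$ and $x$, then $\rho_\tau(e-x)-\rho_\tau(e)+x\rho_\tau'(e)=|x-e|$. Consequently

$$
D(h)\ge P_n\phi(y-\hat g,h).
$$

*The mean.* Choose $x_0>0$ such that $f(\cdot\mid\mathbf z)\ge c$ on $[-2x_0,2x_0]$. By Lemma 8, for a large constant $K_0$,

$$
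P[h]_T^2\ge Ph^2-Ph^4/T^2\ge c_1\delta^2/8.
$$

Then choose $c_0$ so that $T\le x_0$. By Theorem 1(a) and Markov's inequality, $T^2P\{|\hat g-g_0|>x_0\}\le C\delta^2kd/n=o(\delta^2)$. Hence

$$
P\phi(y-\hat g,h)\ge c'\delta^2,
$$

where $c'$ does not depend on $\eta$ or $C_0$.

*The deviation.* Write $h=v+h_N$ with $v\in\mathcal V_A$. First fix nonrandom $g,v\in\mathcal V_A$ with $\|g-g^*\|\le1$ and $\|v\|\le\delta$. Let $Z$ be the supremum of $|(P_n-P)\phi(y-g,v+h_N)|$ over $\|h_N\|\le\delta$ and $\nu|h|_N\le\eta\delta^2$. The error density is bounded, so $P\phi^2\le CT\delta^2$ on this class.

Subtract the function with $h_N=0$ and apply (T1). With $M$ from the proof of Lemma 9, for which $EM\le C$, this gives

$$
EZ\le C\sqrt{T\delta^2/n}+4\eta\delta^2EM.
$$

For $x=C'd\log n$ we have $Tx/n\le C\delta\lambda_*\le C\delta^2/C_0$. By (T2), with probability at least $1-e^{-x}$,

$$
Z\le C(\eta+C_0^{-1/2})\delta^2 .
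$$

Take a union bound over the $O(\log n)$ values of $\delta$ and over an $n^{-3}$-net of the pairs $(g,v)$. The net has at most $e^{Cd\log n}$ points, so the union bound succeeds when $C'$ is large. By (5) and the Lipschitz property, moving from a net point to an arbitrary pair costs at most $C\sqrt d\,n^{-3}=o(\delta^2)$. The bound therefore holds at $g=\hat g$. Choosing $\eta$ small and $C_0$ large gives $D(h)\ge c'\delta^2/2$. ∎

**Proof of Theorem 3.** Work on the events of (6), Theorem 1 and Lemmas 9 and 11, and on the event $\bar\epsilon\ge c$. None of them depends on $\lambda$. Suppose $Q(\boldsymbol\gamma)\le Q(\hat{\boldsymbol\gamma})$, where in case (a) $\boldsymbol\gamma$ obeys the stated bound on the number of groups. Put $g=g_{\boldsymbol\gamma}$. We show that $g=\hat g$.

As in the least squares analysis of Zhang and Zhang (2012), we separate large from small coordinates. Define

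$$
B=\{j\in A:\|\boldsymbol\gamma_j\|_1<a\lambda\},\qquad S=\{j\in N:\|g_j\|>\lambda\},\qquad\Gamma=\lambda^2|S|+\lambda\sum_{j\in N\setminus S}\|g_j\|.
$$

Active groups outside $B$ pay the maximal penalty. Hence (3) gives

$$
L(g)-L(\hat g)+a_0\Gamma\le a\lambda^2|B|. \tag{13}
$$

*Step 1: few inactive groups are large.* We claim that $\nu^2|S|\le C/K$. In case (a) this is assumed. In case (b), use $L(g)\ge0$ and $L(\hat g)\le L(g^*)\le\bar\epsilon+\|u\|_\infty\le2\bar\epsilon$ in (13). This gives

$$
a_0\nu^2|S|\le2\bar\epsilon\nu^2/\lambda^2+aq\nu^2\le2/K+o(1).
$$

*Step 2: $g$ is close to $\hat g$.* Let $h=g-g^*$ and $W=W(h)$. For $j\in B$ we have $\|g_{0j}\|\ge\mu\ge K\lambda\ge K^2\lambda_*$. By (5), (6) and Condition 3, it follows that $\|h_j\|\ge\|g_{0j}\|/2$ and $\|h_j\|_\infty\le C$. The first inequality in (7) then gives $\|g_{0B}\|^2\le CW(1+W)$, and hence

$$
\lambda^2|B|\le K^{-2}\omega(\|g_{0B}\|)\le CK^{-2}W.
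$$

Since $L(\hat g)\le L(g^*)$, we may combine (13) with Lemma 9 and (8). Using Step 1 and $\nu\le\lambda/K$, we obtain

$$
cW+a_0\Gamma\le C\Big[\sqrt{dW/n}+K^{-1}\sqrt{\Gamma W}+\{K^{-1/2}+o(1)\}W+K^{-1}\Gamma+k/n\Big].
$$

For large $K$ this implies $W\le Cd/n$. By (7) and Theorem 1, $\|g-\hat g\|\le C\sqrt{d/n}=o(k^{-1/2})$.

*Step 3: $g$ equals $\hat g$.* Now let $h=g-\hat g$. By Theorem 1(b), $\|h_j\|\ge\mu/2$ for $j\in B$. For $j\in S$ we have $\lambda\|h_j\|\le\|h_j\|^2$. Therefore

$$
\lambda^2|B|\le4K^{-2}\|h\|^2,\qquad\lambda_*|h|_N\le K^{-1}(\Gamma+\|h\|^2).
$$

If $B\cup S\ne\emptyset$, then $\|h\|\ge\lambda\ge K\lambda_*$. By Step 2, Lemma 11 applies, and (13) gives

$$
c\|h\|^2+a_0\Gamma\le CK^{-1}(\|h\|^2+\Gamma).
$$

This is impossible for large $K$. Thus $B=S=\emptyset$, and (12) and (13) give $a_0\lambda|h|_N\le C\lambda_*|h|_N$. It follows that $|h|_N=0$. Then $g\in\mathcal V_A$ and $L(g)\le L(\hat g)$, so $g=\hat g$. The map $\boldsymbol\gamma\mapsto g_{\boldsymbol\gamma}$ is injective, so $\boldsymbol\gamma=\hat{\boldsymbol\gamma}$. ∎

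### 6.4 Proof of Theorem 4

All the events used below are independent of the choice of $\lambda$. By (5), (6) and Theorem 1, whp $\|\hat g-g_0\|_\infty\le Cd/\sqrt n+o(1)\to0$. Thus whp

$$
\bar\epsilon\ge c,\qquad L(\hat g)\ge c\bar\epsilon,\qquad\max_i|e_i|\le2\max_i|\epsilon_i|. \tag{14}
$$

The sets $\{|y-g|\le|h|,\ |h|>x\}$, with $g,h\in\mathcal V_A$ and $x\ge0$, are Boolean combinations of boundedly many half-spaces in $d+1$ features. Their VC dimension is therefore $O(d)$. Apply (T3) and integrate over $x\in[0,\|h\|_\infty]$. Since $d\log n=O(\sqrt n)$, whp every $h\in\mathcal V_A$ satisfies

$$
D(h)\le P_n\{|h|I(|e|\le|h|)\}\le C\|h\|^2+C\|h\|_\infty/\sqrt n. \tag{15}
$$

The first inequality in (15) holds for all $h\in\mathcal V$.

Suppose $\hat{\boldsymbol\gamma}$ is a global minimizer. If adding at most $s$ inactive groups and changing the intercept lowers the loss by $\Theta$, then (3) forces

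$$
a\lambda^2s\ge\Theta. \tag{16}
$$

*Step 1: interpolation.* Take $s=\lceil4(m+1)n/k\rceil$ inactive covariates. For each, select at least $k/(2m+2)$ B-splines with simple knots and disjoint open supports. Call the first knot interval of each support its *cell*. There are at least $2n$ cells, and each selected B-spline is a strictly increasing polynomial on its cell.

Assign the observations in turn to unused cells that contain them. At every stage the unused cells have total length at least $cn/k$. By Condition 2, the probability that some assignment fails is at most $nc_2e^{-cn/k}\to0$.

For a given assignment, form the $n\times n$ matrix of the assigned B-splines evaluated at the observations. Moving the assigned coordinate of observation $i$ within its cell changes only the $i$th diagonal entry. The determinant is a nonzero polynomial in the diagonal entries, and given the other coordinates these entries have a joint density. There are finitely many assignments, so the matrix is almost surely invertible.

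Hence whp $s$ groups fit all the residuals exactly. By (14) and (16),

$$
\lambda^2\ge c\bar\epsilon k/n.
$$

This proves the lower bound when $\log p\le k$. In Steps 2–4 assume that $t=\log p>k$.

*Step 2: a random polytope.* Let $\mathbf x_j=(2z_{ij}-1)_{i\le n}$, which is the vector of values of an element of $\mathcal S_j$. Let $\mathcal K$ be the unit ball of the norm $\|\mathbf v\|_{\mathcal K}=\max(\|\mathbf v\|_\infty,\|\mathbf v\|_2/\sqrt t)$ on $\mathbb R^n$. We claim that whp

$$
\mathcal K\subset4\operatorname{conv}\{\pm\mathbf x_j:j\in N\}. \tag{17}
$$

For independent entries, inclusions of this form are due to Litvak et al. (2005). We give a short proof under Condition 2.

First let the entries be independent and uniform on $[-1,1]$. Fix a Euclidean unit vector $\mathbf b$, and let $\mathbf v$ maximize $\mathbf b^\top\mathbf v$ over $\mathcal K$. The maximum is at least one. Tilt the law of $\mathbf x$ by the density $\prod_i(1+v_ix_i)$. Under the tilted law, $Y=\mathbf b^\top(\mathbf x-\mathbf v/3)$ has mean zero, variance at least $2/9$ and bounded fourth moment. So $Y\ge0$ has tilted probability at least $c$. The density has second moment at most $e^{t/3}$, and the Cauchy–Schwarz inequality gives

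$$
\Pr(\mathbf b^\top\mathbf x\ge\mathbf b^\top\mathbf v/3)\ge cp^{-1/3}.
$$

Take a $1/n$-net of the unit sphere. The probability that, for some net point, this event fails for all $j\in N$ is at most $(3n)^n\exp(-cp^{2/3})$. Under Condition 2 the bound is multiplied by at most $c_2^n$. It still tends to zero, since $p>e^k$. The support functions of $\mathcal K$ and of the convex hull are $\sqrt n$-Lipschitz. Hence whp $\max_{j\in N}|\mathbf b^\top\mathbf x_j|\ge\frac14\max_{\mathbf v\in\mathcal K}\mathbf b^\top\mathbf v$ for all $\mathbf b$, which is (17).

*Step 3: adding one covariate.* The vector $\sqrt{t/n}\operatorname{sign}(\hat{\boldsymbol\psi})$ lies in $\mathcal K$, and $P_n|\hat\psi|\ge c$. By (17), some $j\in N$ has $|P_n\{\hat\psi(2z_j-1)\}|\ge c\sqrt{t/n}$. Add $\pm\theta(2z_j-1)$ to $\hat g$, with the favorable sign. This function is bounded by $\theta$, so (15), applied to the constant function $\theta$, shows that the loss falls by at least

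$$
c\theta\sqrt{t/n}-C\theta^2-C\theta/\sqrt n.
$$

Take $\theta$ to be a small multiple of $\sqrt{t/n}$. Since $t\to\infty$, (16) gives $\lambda^2\ge c\log p/n$.

*Step 4: adding many covariates.* We use Maurey's sampling argument (Pisier, 1981). By (17), each $\mathbf v\in\mathcal K$ equals $4E\mathbf X$ for a random vector $\mathbf X$ with values in $\{\pm\mathbf x_j:j\in N\}$. Let $\bar{\mathbf X}$ be the average of $s=\lceil256n/t\rceil$ independent copies. Then

$$
E\|\mathbf v-4\bar{\mathbf X}\|_{\mathcal K}\le C\sqrt{\log n/s}+4\sqrt{n/(st)}\le1/2,
$$

because $t\log n=o(n)$. So the $\mathcal K$-norm of any vector can be halved by subtracting a combination of $s$ columns.

Start from the residual vector $\mathbf e$ and repeat this $l$ times. The new residual vector $\mathbf e'$ satisfies

$$
P_n|e'|\le\sqrt{t/n}\,\|\mathbf e'\|_{\mathcal K}\le2^{-l}\|\mathbf e\|_\infty .
$$

By (14), some $l\le C\ell$ makes this at most $L(\hat g)/2$. At most $ls$ groups have been added, so (16) gives $\lambda^2\ge c\bar\epsilon\log p/(n\ell)$. Steps 1, 3 and 4 together prove the lower bound.

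*Step 5: deleting covariates.* Almost surely $\hat g_j\ne0$ for every $j\in A$, because a space of dimension less than $d$ almost surely cannot interpolate $d$ responses. Deleting $\hat g_j$ saves at least $a_0\lambda\min(\|\hat g_j\|,\lambda)$ in penalty. By (2), (5) and (15), it costs at most $C\|\hat g_j\|(\|\hat g_j\|+\sqrt{k/n})$ in loss. Hence

$$
\lambda\le C(\|\hat g_j\|+\sqrt{k/n})\quad\text{for all }j\in A.
$$

If $\lambda\le C'\sqrt{k/n}$ for a large constant $C'$, the upper bound holds. Otherwise the last display and Theorem 1(b) give $c\lambda\le\|\hat g_j\|\le2\|g_{0j}\|$ for all $j\in A$. Thus $\lambda^2|B|\le C\|g_{0B}\|^2$ for every $B\subset A$.

Deleting all the groups in $B$ saves at least $c\lambda^2|B|$. By (10), it costs at most $P_n|\hat g_B|\le C\|g_{0B}\|$. The two bounds give $\lambda^2|B|\le C\omega(\|g_{0B}\|)$ for every $B$, so $\lambda^2\le C\mu^2$. ∎

### 6.5 Proof of Corollary 5

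For $0<s<\min(\alpha,1)$ we have $(n\bar\epsilon)^s\le\sum_i|\epsilon_i|^s=O_P(n)$. In the other direction, $n\bar\epsilon\ge\max_i|\epsilon_i|=n^{1/\alpha+o_P(1)}$, and $\bar\epsilon\ge c$ whp. Therefore

$$
\bar\epsilon\nu^2=n^{\max(1/\alpha,\,1)-1/\alpha^*+o_P(1)}.
$$

Here $\alpha^*<1$, $\mu$ is a positive constant, and $qk\log n=o(\sqrt n)$. If $\alpha>\alpha^*$, then $\bar\epsilon\nu^2\to0$ in probability, and Theorem 3(b) applies with $\lambda=\mu/K$. If $\alpha<\alpha^*$, then $\bar\epsilon\nu^2/\ell\to\infty$ in probability, and the last interval in (4) is empty whp. ∎

### 6.6 Proof of Theorem 6

Let $s_t$ be the size of the symmetric difference $S_t\triangle A$, so that $s_0=q$. Suppose $s_{t-1}\le q$. By convexity, for each $h=\theta(g^{(t)}-\hat g)$ with $0\le\theta\le1$, the objective of step $t$ is no larger at $\hat g+h$ than at $\hat g$. The triangle inequality then gives

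$$
L(\hat g+h)-L(\hat g)+\kappa|h|_N\le\kappa\sum_{j\in S_{t-1}\triangle A}\|h_j\|\le\kappa\sqrt{s_{t-1}}\,\|h\|. \tag{18}
$$

If $s_{t-1}=0$, then (12), (18) and uniqueness give $g^{(t)}=\hat g$.

Otherwise let $C'=2/c$, with $c$ from Lemma 11. If $\|g^{(t)}-\hat g\|>C'\kappa\sqrt{s_{t-1}}$, choose $\theta$ so that $\|h\|=C'\kappa\sqrt{s_{t-1}}$. Lemma 11 applies because $\kappa\ge K\lambda_*$ and $qk\kappa^2\to0$. With (18) it gives $c\|h\|\le\kappa\sqrt{s_{t-1}}$, a contradiction. So in both cases

$$
\|g^{(t)}-\hat g\|\le C'\kappa\sqrt{s_{t-1}}.
$$

By Theorem 1(b), $\|\hat g_j\|\ge2K\kappa$ for $j\in A$. Every $j\in S_t\triangle A$ therefore has $\|g_j^{(t)}-\hat g_j\|\ge K\kappa$. Hence $s_t\le(C'/K)^2s_{t-1}\le s_{t-1}/2$. It follows that $s_t=0$ for $t\ge\lfloor\log_2q\rfloor+1$, and every later iterate equals $\hat g$. ∎
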